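\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\title{Worst-Case Overcomplete Tensor Decomposition\\ from a $2\to p$ Norm Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give polynomial time global guarantees for overcomplete CP decomposition in which neither the components nor the weights are random, generic or perturbed. The main assumption is that the factor matrices have bounded $2\to p$ norm, and no certificate of this bound is required. For a symmetric tensor of even order $q$ with comparable positive weights, we recover every component whenever $p<q$ and the coherence is at most $d^{-c}$ for some $c>0$. This allows rank $d^{q/2-\epsilon}$ in dimension $d$. At order four the condition is sharp, since for $p=4$ the components need not be identifiable. The result extends to asymmetric tensors with a well conditioned Khatri-Rao product. For third order tensors we obtain recovery when $p<8/3$, which allows rank $d^{4/3-\epsilon}$. All guarantees tolerate adversarial noise. The proof shows that a spurious solution of a constant degree semidefinite relaxation would force a density matrix to have negative entropy.
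\end{abstract}

\paragraph{Keywords:} Tensor decomposition, overcomplete representation, hypercontractivity, sum of squares.

\section{Introduction}

The method of moments reduces the learning of many latent variable models to writing a tensor as a sum of $k$ rank-1 terms. Moments of high order are expensive to estimate. One therefore wants to fix the order $q$ and let the rank $k$ be as large as possible relative to the dimension $d$.

\citet{AGJ} showed that alternating rank-1 updates converge locally up to rank $o(d^{q/2})$. A notable feature of their third order analysis is that it rests on a list of deterministic assumptions. One of these, Assumption (A10), bounds the $2\to p$ norm of each factor matrix $A=[a_1\cdots a_k]$ for some $p$ below the order:
\begin{equation}\label{eq:hyper}
\sum_{i\in[k]}|\ip{a_i,x}|^p\le \beta^p\|x\|^p\qquad\text{for all }x\in\R^d .
\end{equation}
It ensures that the tensor is small on vectors which have little correlation with every component. Their global guarantee, however, takes polynomial time only when $k=O(d)$.

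Later algorithms reach much larger rank, and their analyses rely on a \emph{certificate} that there are no spurious solutions. Algebraic methods need an auxiliary matrix to have full rank, which is proved for generic or smoothed components. Spectral and sum-of-squares methods need an auxiliary matrix to have small norm, which is proved for random components. Inequality~\eqref{eq:hyper} is a statement about all vectors and comes with no such certificate. Indeed, \citet{AGJ} point out that they cannot verify it, and approximating the $2\to4$ norm within a constant factor in polynomial time is impossible under the exponential time hypothesis \citep{BBHKSZ}.

This leaves a basic question. Is overcomplete decomposition easy because of the geometry expressed by~\eqref{eq:hyper}, or does it need the randomness as well? For even order we show that the geometry suffices, essentially up to the rank allowed by the local theory.

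\subsection{Summary of results}

Throughout, the components are unit vectors with pairwise inner products at most $d^{-c}$, where $c>0$ is an arbitrarily small constant. The weights are within a constant factor of each other.

Theorem~\ref{thm:even} concerns even order $q$. If \eqref{eq:hyper} holds for some $p<q$, then all components of $\sum_i w_ia_i^{\otimes q}$ with $w_i>0$ are recovered in polynomial time. There is no further nondegeneracy condition. The vectors $a_i^{\otimes q/2}$ may even be linearly dependent. The noise may be arbitrary, provided its square matricization has norm at most $d^{-c}$. At order four, Proposition~\ref{prop:sharp} shows that recovery is impossible at $p=4$. Thus the exponent at which the components become identifiable is also the exponent at which they can be found efficiently. Asymmetric tensors are covered under one additional conditioning assumption.

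Theorem~\ref{thm:third} concerns third order tensors whose Khatri-Rao products have bounded norm, as in Assumption (A11) of \citet{AGJ}. It gives polynomial time recovery for $p<8/3$, and hence for rank up to $d^{4/3-\epsilon}$. Here we fall short of the natural limit. The range $8/3\le p<3$, which would give rank $d^{3/2-\epsilon}$, is not covered by our proof.

\paragraph{Overview of techniques:}
A sum-of-squares relaxation returns pseudo-moments, and \eqref{eq:hyper} cannot be applied to a pseudo-vector. We apply it to the moment matrices instead. The moment matrix $\sigma_t$ of order $2t$ is the covariance of an actual random vector in the $t$-th tensor power. Since $2\to p$ norms are multiplicative, \eqref{eq:hyper} holds for that vector.

Suppose the relaxation has a solution which avoids all components. Its tensor factors pass a certain linear test, because the constraints require it. By \eqref{eq:hyper}, factors taken from independent copies of $\sigma_t$ almost never pass the test. Hence blocks of $t$ factors share $\Omega(t\log d)$ information, and the von Neumann entropy per factor drops by $\Omega(\log d)$ whenever $t$ is multiplied by a constant. This entropy starts at $O(\log d)$ and is nonnegative, so constantly many steps give a contradiction.

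\subsection{Related work}

For generic third order tensors, polynomial time algorithms are known up to rank $4d/3$ \citep{Koiran} and $(2-\epsilon)d$ \citep{KMW}. \citet{Sivan} gives an algorithm under Kruskal's condition, which also forces $k=O(d)$. At order four, the FOOBI algorithm \citep{FOOBI} reaches rank $\Omega(d^2)$. It has robust versions \citep{MSS,HSS} and extensions to other varieties \citep{JLV}. These fourth order results assume linear independence of certain polynomials in the components, including the squares $a_i\otimes a_i$. That already fails for a union of two orthonormal bases, and it is not implied by our assumptions in the symmetric case.

For random third order tensors, \citet{GeMa} reach rank $d^{3/2}/\polylog d$ in quasi-polynomial time, and \citet{MSS} do so in polynomial time. Faster algorithms are given by \citet{HSSS} up to rank $d^{4/3}/\polylog d$ and by \citet{Ding} in the full range. \citet{Wein} gives evidence that $d^{q/2}$ is the limit of efficient algorithms even for random components. For third order tensors we therefore do not improve the rank known in the random model. Our contribution is to remove the randomness. Worst-case guarantees are given by \citet{BKS} and \citet{MSS} when the order is large in terms of $\|A\|$ and the separation of the components. Here the order is three, four, or any fixed even number, however small $c$ is.

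Several ingredients are borrowed. The local step follows \citet{AGJ}. The rounding step, which combines spectral constraints with a Gaussian contraction, is that of \citet{MSS}. Multiplicativity of $2\to p$ norms is classical \citep{Beckner}. Entropy is used to analyze semidefinite hierarchies by \citet{BCY} and \citet{BH}, and its connection with multiplicativity is studied by \citet{LW}. What is new, to our knowledge, is Theorem~\ref{thm:relax}: an uncertified $2\to p$ bound makes a relaxation of constant degree identify the components.

\subsection{Notations and tensor preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix or tensor. We write $\|\cdot\|_p$ for the $\ell_p$ norm and $\|\cdot\|_{S_4}$ for the $\ell_4$ norm of the singular values. The distance $\dist(x,y)$ is the sine of the angle between $x$ and $y$. The Khatri-Rao product $A\odot B$ has columns $a_i\otimes b_i$. Tensors are viewed as multilinear forms. The mode-$m$ matricization is $\mat(T,m)$. For even $q$, $\mat(T)$ is the square matricization whose rows are indexed by the first $q/2$ modes.

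Fix a system of polynomial equations. A \emph{pseudo-expectation} of degree $D$ is a linear functional $\pE$ on polynomials of degree at most $D$ such that $\pE 1=1$, $\pE P^2\ge0$, and $\pE$ vanishes on multiples of the equations. For constant $D$, finding one subject to semidefinite constraints is a semidefinite program of polynomial size. As is customary, we count solving such programs and computing singular vectors as polynomial time operations.

For polynomials, $P\preceq Q$ means that $Q-P$ is a sum of squares modulo the equations, with degrees bounded independently of $d$. We use three standard facts.
\begin{itemize}[itemsep=0pt]
\item Inequalities $0\preceq P\preceq Q$ can be multiplied together.
\item A nonnegative univariate polynomial is a sum of squares. In particular, $(\pE P)^{2j}\le\pE P^{2j}$.
\item $\|Ly\|^2\preceq\|L\|^2\|y\|^2$ for a constant matrix $L$ and a vector of polynomials $y$.
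\end{itemize}

\section{Tensor Decomposition Algorithm}\label{sec:algo}

The input is $\hat T=T+\Psi$, where
\[
T=\sum_{i\in[k]}w_i\,a_{1,i}\otimes\cdots\otimes a_{q,i},\qquad \|a_{m,i}\|=1,\qquad A_m:=[a_{m,1}\cdots a_{m,k}]\in\R^{d\times k}.
\]
We consider three cases: \emph{symmetric} tensors of even order, where $A_1=\dots=A_q$; \emph{asymmetric} tensors of even order; and \emph{third order} tensors, whose factors we call $A,B,C$. The algorithm finds one component at a time. A relaxation supplies a starting point, and alternating rank-1 updates refine it.

\subsection{The relaxation}

We first build a linear map $F$ on $(\R^d)^{\otimes h}$.
\begin{itemize}[itemsep=0pt]
\item Symmetric case: $h=q/2$ and $F=\mat(T)^{1/2}$.
\item Asymmetric case: $h=q/2$ and $F=\beta\mat(T)^\top$, with $\beta$ as in Section~\ref{sec:analysis}.
\item Third order case: $h=2$ and $F(x\otimes x')=T(x,I,I)\,T(x',I,I)^\top$, viewed as a vector in $\R^{d^2}$.
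\end{itemize}
Let $u_i:=a_{1,i}\otimes\cdots\otimes a_{h,i}$. In the third order case both arguments of $F$ belong to the first mode. In all statements about $F$ and the relaxation we then read $A_1=A_2=A$, so that $u_i=a_i\otimes a_i$.

The map $\hat F$ is computed from $\hat T$ by the same formulas. In the symmetric case we first symmetrize $\mat(\hat T)$ and set its negative eigenvalues to zero. For a small parameter $\eta$, let $G:=[\,\hat F^\top\ \ 2\eta I\ \ 0\,]$, where the last block is one zero column. The variables $x_1,\dots,x_h\in\R^d$ and $\zeta$ are subject to
\begin{equation}\label{eq:system}
\|x_m\|^2=1\quad(m\in[h]),\qquad u:=x_1\otimes\cdots\otimes x_h=G\zeta,\qquad\|\zeta\|^2=2 .
\end{equation}
These equations ask for a unit rank-1 tensor in the ellipsoid $\mathcal E:=\{G\zeta:\|\zeta\|^2\le2\}$.

\subsection{Initialization and alternating updates}

Let $v:=u^{\otimes\ell}$ for a constant $\ell$. Suppose estimates $\hat u_j$ have been found for $j\in J$, and $k'=k-|J|$ components remain. We impose
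\begin{equation}\label{eq:spread}
\|\pE\, vv^\top\|\le\frac2{k'},\qquad
\|\pE\,(v\otimes v)(v\otimes v)^\top\|\le\frac2{k'},\qquad
\pE\sum_{j\in J}\ip{\hat u_j,u}^{4\ell}\le\frac1d .
\end{equation}

\begin{algorithm}[h]
\caption{Decomposition by relaxation and alternating rank-1 updates}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Tensor $\hat T$, rank $k$, parameters $\eta,\ell,D,\epsilon_1,L,N$.
\FOR{$k'=k,k-1,\dots,1$}
\STATE Find a degree $D$ pseudo-expectation satisfying \eqref{eq:system} and \eqref{eq:spread}.
\FOR{$L$ independent trials}
\STATE Draw a standard Gaussian $\Gamma$ in the Euclidean space of symmetric matrices. Compute the top eigenvector $\hat v$ of $\pE[(v^\top\Gamma v)\,vv^\top]$.
\STATE For $m\in[h]$, let $\hat x_m$ be the top left singular vector of $\mat(\hat v,m)$.
\STATE Discard the trial unless $\hat x_1\otimes\cdots\otimes\hat x_h$ is within Euclidean distance $\epsilon_1$ of $\mathcal E$.\label{line:test}
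\STATE Complete the estimate to all $q$ modes, run $N$ rounds of \eqref{eq:update}, and form $\hat u$ from the result.\label{line:refine}
\ENDFOR
\STATE Keep one result with $|\ip{\hat u,\hat u_j}|\le1/2$ for all earlier $\hat u_j$. Its weight is $\hat w=\hat T(\hat a_1,\dots,\hat a_q)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The completion in line~\ref{line:refine} depends on the case. In the symmetric case we use $\hat x_1$ in every mode. In the asymmetric case we take the top left singular vectors of the mode matricizations of $\hat T(\hat x_1,\dots,\hat x_h,I,\dots,I)$. In the third order case we take the top singular pair of $\hat T(\hat x_1,I,I)$. A round of updates is
\begin{equation}\label{eq:update}
\hat a_m\leftarrow\frac{\hat T(\hat a_1,\dots,\hat a_{m-1},I,\hat a_{m+1},\dots,\hat a_q)}{\|\hat T(\hat a_1,\dots,\hat a_{m-1},I,\hat a_{m+1},\dots,\hat a_q)\|},\qquad m\in[q].
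\end{equation}

\section{Analysis}\label{sec:analysis}

Fix the order $q$ and constants $p\ge2$, $\beta\ge1$ and $c>0$. All implicit constants depend only on these, and $d$ is sufficiently large.

\paragraph{Settings of the algorithm:}
We take $\eta=d^{-c_1}$, $L=d^{O(1)}$ and $N=O(\log d)$. The constants $c_1,\ell,D,\epsilon_1$ are chosen in the appendix.

\paragraph{Conditions for Theorems~\ref{thm:even} and~\ref{thm:third}:}
\begin{enumerate}[label=(C\arabic*),itemsep=0pt]
\item\label{c:hyper} $2\to p$ norm: $\|A_m^\top x\|_p\le\beta\|x\|$ for all $x$ and all modes $m$.
\item\label{c:inc} Mild incoherence: $|\ip{a_{m,i},a_{m,j}}|\le\rho:=d^{-c}$ for all $m$ and $i\ne j$.
\item\label{c:weights} Weights: $1\le w_i\le\beta$ for all $i$.
\end{enumerate}

\subsection{Global guarantee for even order}

\begin{theorem}[Even order]\label{thm:even}
Let $q\ge4$ be even, and let \ref{c:hyper}--\ref{c:weights} hold with $p<q$. Suppose that either
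\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $A_1=\dots=A_q$, or
\item all $k$ singular values of $A_{q/2+1}\odot\cdots\odot A_q$ lie in $[1/\beta,\beta]$.
\end{enumerate}
If $\|\mat(\Psi)\|\le d^{-c}$, then Algorithm~\ref{alg} runs in time $d^{O(1)}$. With probability at least $1-2^{-d}$ over its own randomness, its output satisfies, after relabeling and for every $i\in[k]$,
\begin{equation}\label{eq:final}
\bigl\|\hat w_i\,\hat a_{1,i}\otimes\cdots\otimes\hat a_{q,i}-w_i\,a_{1,i}\otimes\cdots\otimes a_{q,i}\bigr\|_F=O\bigl(\|\Psi\|+\rho^{1-p/q}\bigr).
\end{equation}
\end{theorem}

The rank enters only through \ref{c:hyper}. Averaging over a random unit vector $x$ gives
\begin{equation}\label{eq:k}
k\le\beta^pd^{p/2}.
\end{equation}
Conversely, $d^{p/2}/\polylog d$ random unit vectors satisfy \ref{c:hyper} and \ref{c:inc} with high probability, for any $c<1/2$ \citep{GR,AGJ}. So the theorem applies at rank $d^{q/2-\epsilon}$ for every $\epsilon>0$. The exponent of the running time is a large constant, which grows as $p\to q$ or $c\to0$.

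\begin{proposition}[Sharpness at order four]\label{prop:sharp}
For infinitely many $d$ there is a symmetric fourth order tensor satisfying \ref{c:hyper}--\ref{c:weights} with $p=4$, $c=1/2$ and $\beta=(3/2)^{1/4}$, such that rotating all components by any orthogonal matrix leaves the tensor unchanged.
\end{proposition}

\begin{proof}
When $d$ is a power of $4$, there are $d/2+1$ mutually unbiased orthonormal bases of $\R^d$ \citep{CCKS}. Take their $k=d(d+2)/2$ vectors with unit weights. Then $\|T\|_F^2=\sum_{i,j}\ip{a_i,a_j}^4=k(1+(k-d)/d^2)=3k/2$. The projection of $T$ onto the rotation invariant tensors is $k\,\E x^{\otimes4}$, with $x$ uniform on the sphere. Its squared norm is $3k^2/(d(d+2))=3k/2$. Hence $T$ is itself invariant, and $\sum_i\ip{a_i,x}^4=\frac32\|x\|^4$.
\end{proof}

\subsection{Global guarantee for third order}

\begin{theorem}[Third order]\label{thm:third}
Let $q=3$, and let \ref{c:hyper}--\ref{c:weights} hold with $p<8/3$. Suppose $\|A\odot C\|\le\beta$ and $\|B\odot C\|\le\beta$. If $\|\mat(\Psi,m)\|\le d^{-1/6}$ for $m=1,2$, then the conclusions of Theorem~\ref{thm:even} hold.
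\end{theorem}

The noise condition holds if $\|\Psi\|\le d^{-2/3}$. Independent random factors of rank $d^{4/3-\epsilon}$ satisfy the other conditions \citep[Appendix A]{AGJ}. The second term of \eqref{eq:final} is the residual error of rank-1 updates on non-orthogonal components. Our output meets the initialization requirement of \citet{AGJ}, so their coordinate descent step can be used to remove this term when their remaining assumptions hold.

\subsection{Proof outline}

The central step is the following statement about the relaxation.

\begin{theorem}[The relaxation identifies the components]\label{thm:relax}
Under the conditions of Theorem~\ref{thm:even} or~\ref{thm:third}, for every sufficiently large constant $\ell$ there is a constant $D$ such that every degree $D$ pseudo-expectation satisfying \eqref{eq:system} has
\[
\pE\sum_{i\in[k]}\ip{u_i,u}^{4\ell}\ge1-\eta^{1/8}.
\]
\end{theorem}

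Appendix~\ref{app:lift} shows that $F$ has the same three properties in all three cases. Appendix~\ref{app:relax} derives Theorem~\ref{thm:relax} from them by the entropy argument. Appendix~\ref{app:init} shows that each trial finds a new component with inverse polynomial probability, and that line~\ref{line:test} rejects every bad trial. Appendix~\ref{app:local} analyzes the updates and completes the proofs.

\appendix

\section{Consequences of the Deterministic Assumptions}\label{app:lift}

For $I=(i_1,\dots,i_t)\in[k]^t$ let $a_{m,I}:=a_{m,i_1}\otimes\cdots\otimes a_{m,i_t}$. These are the columns of $A_m^{\otimes t}$.

\begin{lemma}[Tensorization]\label{lem:tensorize}
For all $t$, the $2\to p$ norm of $(A_m^{\otimes t})^\top$ is at most $\beta^t$, on real or complex vectors. If $\sigma$ is positive semidefinite with trace one, then $\sum_I(a_{m,I}^\top\sigma a_{m,I})^{p/2}\le\beta^{pt}$.
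\end{lemma}

\begin{proof}
Let $L$ have $2\to p$ norm $b$. The triangle inequality in $\ell_{p/2}$ gives, with entrywise squares,
\begin{equation}\label{eq:mink}
\Bigl\|\sum_s(Ly_s)^2\Bigr\|_{p/2}\le b^2\sum_s\|y_s\|^2 .
\end{equation}
Let $L'$ have $2\to p$ norm $b'$. For a matrix $Y$, apply $L'$ to each row of $LY$, and then apply \eqref{eq:mink} to the columns of $Y$. This bounds the entrywise $\ell_p$ norm of $LYL'^\top$ by $bb'\|Y\|_F$, and induction gives the bound $\beta^t$. The other claims follow from \eqref{eq:mink}, applied to real and imaginary parts and to a decomposition $\sigma=\sum_sy_sy_s^\top$.
\end{proof}

For $r>p$, conditions \ref{c:hyper} and \ref{c:inc} give
\begin{equation}\label{eq:theta}
\bigl\|(\ip{a_{m,j},a_{m,i}})_{j\ne i}\bigr\|_r\le\theta_r:=\beta\rho^{1-p/r}.
\end{equation}
Let $T_{\setminus i}$ be $T$ without its $i$-th term. By H\"older's inequality with all exponents equal to $q$, unit vectors $y_1,\dots,y_q$ satisfy
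\begin{equation}\label{eq:holder}
|T_{\setminus i}(y_1,\dots,y_q)|\le
\begin{cases}
\beta^{q+1}&\text{always},\\
\beta^q\theta_q&\text{if some $y_m$ is the $i$-th component of mode $m$}.
\end{cases}
\end{equation}

In the next lemma, $P_1,\dots,P_h$ belong to $(\R^d)^{\otimes t}$. The $s$-th copy of $F$ in $F^{\otimes t}$ acts on the $s$-th factors of $P_1,\dots,P_h$.

\begin{lemma}[Properties of $F$]\label{lem:F}
Under the conditions of Theorem~\ref{thm:even} or~\ref{thm:third}, there are constants $r>p$, $\Lambda\ge1$ and $c_1\in(0,1/2]$ such that $\eta=d^{-c_1}$ satisfies $\Lambda\rho\le\eta$ and $\|\hat F-F\|\le\eta$, and the following hold.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item\label{f:range} For each $i$ there is a vector $\zeta_i$ with $\|\zeta_i\|\le1$ and $\|F^\top\zeta_i-u_i\|\le\eta$.
\item\label{f:iso} If $y_1,\dots,y_h$ are unit vectors and $y_m=a_{m,i}$ for some $m$, then
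\[\|F(y_1\otimes\cdots\otimes y_h)\|\le\Lambda\prod_{l\in[h]}|\ip{a_{l,i},y_l}|+\eta .\]
\item\label{f:sound} For all $t$, $\ \|F^{\otimes t}(P_1\otimes\cdots\otimes P_h)\|\le\Lambda^t\prod_{m\in[h]}\|(A_m^{\otimes t})^\top P_m\|_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to show that each error term is $d^{-\Omega(1)}$.

\emph{Even order.} Let $U=[u_1\cdots u_k]$. In the symmetric case, $F^2=U\Diag(w)U^\top\succeq u_iu_i^\top$. This gives \ref{f:range} with no error. Also $\|\hat F^2-F^2\|\le2d^{-c}$. The inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive semidefinite matrices then bounds $\|\hat F-F\|$.

In the asymmetric case, $F=\beta V\Diag(w)U^\top$, where $V$ is the Khatri-Rao product in condition (b). Take $\zeta_i=(V^\top)^\dagger e_i/(\beta w_i)$, and note that $\|\hat F-F\|\le\beta d^{-c}$.

In both cases $F^\top F\preceq\beta^6UU^\top$, and this inequality passes to tensor powers. Therefore
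\[
\|F^{\otimes t}(P_1\otimes\cdots\otimes P_h)\|^2\le\beta^{6t}\sum_{I\in[k]^t}\prod_{m\in[h]}\ip{a_{m,I},P_m}^2 .
\]
H\"older's inequality gives \ref{f:sound} with $r=q$ and $\Lambda=\beta^3$. For \ref{f:iso}, take $t=1$, separate the term $i$, and use H\"older's inequality and \eqref{eq:theta} on the others.

\emph{Third order.} Define $r$ by $1/r=3/4-1/p$. Then $r>p$ precisely because $p<8/3$. Consider the map $z\mapsto B^{\otimes t}\Diag(z)(C^{\otimes t})^\top$. From $\ell_2$ to the Frobenius norm, it has norm $\|B\odot C\|^t\le\beta^t$. From $\ell_s$ to the spectral norm, where $1/s=1-2/p$, it has norm at most $\beta^{2t}$ by H\"older's inequality and Lemma~\ref{lem:tensorize}. Both bounds hold over $\mathbb C$. Riesz-Thorin interpolation for Schatten classes, at the midpoint, gives
\begin{equation}\label{eq:S4}
\|B^{\otimes t}\Diag(z)(C^{\otimes t})^\top\|_{S_4}\le\beta^{3t/2}\|z\|_r .
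\end{equation}
The same holds with $A$ in place of $B$.

Put $T_P:=B^{\otimes t}\Diag(z)(C^{\otimes t})^\top$ with $z_I=w_{i_1}\cdots w_{i_t}\ip{a_I,P}$. Then $F^{\otimes t}(P\otimes P')=T_PT_{P'}^\top$, whose Frobenius norm is at most $\|T_P\|_{S_4}\|T_{P'}\|_{S_4}$. So \eqref{eq:S4} gives \ref{f:sound} with $\Lambda=\beta^5$.

By \eqref{eq:theta} and \eqref{eq:S4} with $t=1$,
\[
T(a_i,I,I)=w_ib_ic_i^\top+E,\qquad T(I,b_i,I)=w_ia_ic_i^\top+E',\qquad \|E\|_{S_4},\|E'\|_{S_4}=O(\theta_r).
\]
Since $F^\top(b_i\otimes b_i)=T(I,b_i,I)T(I,b_i,I)^\top$, the vector $\zeta_i=b_i\otimes b_i/w_i^2$ satisfies \ref{f:range} with error $O(\theta_r)$. For a unit vector $y$, \eqref{eq:holder} gives
\[
\|F(a_i\otimes y)\|\le w_i\|T(y,I,c_i)\|+\|E\|_{S_4}\|T_y\|_{S_4}\le w_i^2|\ip{a_i,y}|+O(\theta_3+\theta_r).
\]
As $F(y\otimes a_i)$ is the transpose of $F(a_i\otimes y)$, this proves \ref{f:iso}.

Finally, $F^\top=\sum_lT_l\otimes T_l$ for the slices $T_l=T(I,I,e_l)$. For any matrices,
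\[
\Bigl\|\sum_lX_l\otimes Y_l\Bigr\|\le\Bigl\|\sum_lX_lX_l^\top\Bigr\|^{1/2}\Bigl\|\sum_lY_l^\top Y_l\Bigr\|^{1/2}.
\]
Hence $\|\hat F-F\|\le2\phi d^{-1/6}+d^{-1/3}$, where $\phi=\max_{m=1,2}\|\mat(T,m)\|$. By \ref{c:hyper} and \eqref{eq:k},
\[
\phi\le\beta^2\max(\|A\|,\|B\|)\le\beta^3k^{1/2-1/p}=O(d^{(p-2)/4}),
\]
and $(p-2)/4<1/6$.
\end{proof}

By \ref{f:range}, $\|\hat F^\top\zeta_i-u_i\|\le2\eta$. Thus every $u_i$ extends to a solution of \eqref{eq:system}; the zero column of $G$ absorbs the slack in $\|\zeta\|^2$.

Let $R$ be the projector onto the right singular vectors of $F$ with singular value at least $1/4$. Then $R\preceq16F^\top F$. Every matrix $L$ with $\|L\|\le1$ satisfies $\|LG\|\le\|LF^\top\|+3\eta$. We apply this to three kinds of $L$:
\begin{equation}\label{eq:three}
\|LG\|\le
\begin{cases}
1/4+3\eta,&L=I-R,\\
5\eta,&L=(a_{1,i_1}\otimes\cdots\otimes a_{h,i_h})^\top\text{ with }i_1,\dots,i_h\text{ not all equal},\\
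4\eta,&L=a_{1,i}^\top\otimes\cdots\otimes(I-a_{l,i}a_{l,i}^\top)\otimes\cdots\otimes a_{h,i}^\top .
\end{cases}
\end{equation}
The last two lines use \ref{f:iso}.

\section{Proof of Theorem~\ref{thm:relax}}\label{app:relax}

By \eqref{eq:k}, we can take the constant $\ell$ large enough that
\begin{equation}\label{eq:ell}
k\rho^\ell\le1/d,\qquad k^h(50\eta^2)^{2\ell}\le1/d .
\end{equation}
By Gershgorin's theorem, for every $j\ge\ell$ the Gram matrices of $\{a_{m,i}^{\otimes j}\}_i$ and $\{u_i^{\otimes j}\}_i$ are within $1/d$ of the identity. Write
\[
z_{m,i}:=\ip{a_{m,i},x_m},\qquad z_i:=\prod_{m\in[h]}z_{m,i}=\ip{u_i,u}.
\]
The proof combines two lemmas. The first turns a counterexample into a solution which avoids all components in one mode. The second shows that no such solution exists.

\begin{lemma}[Isolating a spurious solution]\label{lem:isolate}
Let $n$ and $D'$ be constants, and let $D$ be large enough in terms of $n,D',h,\ell$. Suppose $\pE$ has degree $D$, satisfies \eqref{eq:system}, and has $\pE\sum_iz_i^{4\ell}<1-\eta^{1/8}$. Then there are a mode $m\in[h]$ and a degree $D'$ pseudo-expectation $\pE'$ satisfying \eqref{eq:system} such that
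\begin{equation}\label{eq:avoid}
\pE'\prod_{s\in[t]}z_{m,i_s}^2\le\lambda^t\qquad\text{for all }t\le n\text{ and }I\in[k]^t,
\end{equation}
where $\lambda:=\eta^{1/(8h\ell)}$.
\end{lemma}

\begin{proof}
Set $f:=1+1/d-\sum_iz_i^{4\ell}$ and $g_m:=\sum_iz_{m,i}^{4\ell}$. The Gram matrix bounds give
\[
0\preceq f\preceq2,\qquad0\preceq g_m\preceq2,\qquad\sum_iz_i^{4\ell-2}\preceq2 .
\]
We first show that
\begin{equation}\label{eq:product}
f\prod_{m\in[h]}g_m\preceq\eta .
\end{equation}
The equations imply $\|Lu\|^2\preceq2\|LG\|^2$. So \eqref{eq:three} gives $\prod_mz_{m,i_m}^2\preceq50\eta^2$ when the indices are not all equal. It also gives
\[
(1-z_{l,i}^2)\prod_{m\ne l}z_{m,i}^2\preceq32\eta^2\qquad\text{for all }l,i.
\]
Since $0\preceq z_{m,i}^2\preceq1$ and $1-z_i^2\preceq\sum_l(1-z_{l,i}^2)$, we get $z_i^2(1-z_i^2)\preceq32h\eta^2$. Bernoulli's inequality gives $f\preceq1/d+2\ell(1-z_i^2)$. Hence $z_i^2f\preceq1/d+64h\ell\eta^2$.

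Now expand $\prod_mg_m$ into the terms with all indices equal and the remaining terms:
\[
f\prod_mg_m\preceq\sum_iz_i^{4\ell-2}(z_i^2f)+2k^h(50\eta^2)^{2\ell}\preceq\frac4d+128h\ell\eta^2 .
\]
This is at most $\eta$ for large $d$, which proves \eqref{eq:product}.

Let $\kappa:=\eta^{1/(4h)}$. Choose $(n_1,\dots,n_h)\in\{0,\dots,2n\}^h$ to maximize
\[
\Theta(n_1,\dots,n_h):=\kappa^{-\sum_mn_m}\,\pE\Bigl[f^{2n}\prod_mg_m^{n_m}\Bigr].
\]
By hypothesis, $\Theta(0,\dots,0)\ge(\pE f)^{2n}\ge\eta^{n/4}$. If all $n_m\ge n$, then \eqref{eq:product} gives
\[
\Theta\le\kappa^{-2hn}\,\eta^n\,2^{(h+1)n}=2^{(h+1)n}\eta^{n/2}<\eta^{n/4}.
\]
So the maximizer has $n_m<n$ for some $m$.

Let $W:=f^{2n}\prod_lg_l^{n_l}$ and $\pE'[P]:=\pE[WP]/\pE W$. Since $W\succeq0$ and $\pE W>0$, this is a pseudo-expectation satisfying \eqref{eq:system}. For $t\le n$, replacing $n_m$ by $n_m+t$ cannot increase $\Theta$. That says $\pE'g_m^t\le\kappa^t$. Therefore
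\[
\Bigl(\pE'\prod_{s\in[t]}z_{m,i_s}^2\Bigr)^{2\ell}\le\pE'\prod_{s\in[t]}z_{m,i_s}^{4\ell}\le\pE'g_m^t\le\kappa^t=\lambda^{2\ell t}.\qedhere
\]
\end{proof}

\begin{lemma}[Entropy decrease]\label{lem:entropy}
There is a constant $n$ such that no pseudo-expectation $\pE'$ of degree $D'=2hn$ satisfies both \eqref{eq:system} and \eqref{eq:avoid}, for any mode $m$.
\end{lemma}

\begin{proof}
Let $n=h^M$, with $M$ chosen below, and suppose $\pE'$ exists. For $t\le n$ and $l\in[h]$, set
\[
\sigma_t:=\pE'(uu^\top)^{\otimes t},\qquad\sigma_{l,t}:=\pE'(x_lx_l^\top)^{\otimes t}.
\]
These are density matrices, that is, positive semidefinite with trace one. Since $\|x_l\|^2=1$, a partial trace simply deletes the corresponding factors $x_lx_l^\top$. Let $S(t):=-\tr(\sigma_t\log\sigma_t)$. Then $S(t)\ge0$ and $S(1)\le h\log d$.

Fix $t\le n/h$, and split the $ht$ copies of $u$ in $\sigma_{ht}$ into $h$ blocks of $t$ copies. Each block has marginal $\sigma_t$. Hence the quantum relative entropy between $\sigma_{ht}$ and the product of its marginals is
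\begin{equation}\label{eq:relent}
\mathrm D(\sigma_{ht}\,\|\,\sigma_t^{\otimes h})=hS(t)-S(ht).
\end{equation}

We bound this from below with $t$ tests. For each $l\in[h]$, test $s$ takes the factor $x_l$ from the $s$-th copy of $u$ in block $l$. It then measures $\{R,I-R\}$ on these $h$ factors, and passes on outcome $R$. Different tests use disjoint factors. So each of the two density matrices defines a probability distribution on the set of tests that pass.

\emph{The tests under $\sigma_{ht}$.} The factors used by one test have marginal $\sigma_1$. By \eqref{eq:three}, the test fails with probability
\[
\pE'\|(I-R)u\|^2\le2(1/4+3\eta)^2\le1/2 .
\]

\emph{The tests under $\sigma_t^{\otimes h}$.} Fix a set of $j\ge1$ tests. Their factors have marginal $\sigma_{1,j}\otimes\cdots\otimes\sigma_{h,j}$. Let $P_l\sim\mathcal N(0,\sigma_{l,j})$ be independent. These are actual vectors, so \ref{f:sound} applies to them. Using $R\preceq16F^\top F$, the probability that all $j$ tests pass is
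\[
\E\|R^{\otimes j}(P_1\otimes\cdots\otimes P_h)\|^2\le(16\Lambda^2)^j\prod_{l\in[h]}\E\|(A_l^{\otimes j})^\top P_l\|_r^2 .
\]
Put $\tau_{l,I}:=a_{l,I}^\top\sigma_{l,j}a_{l,I}$, the variance of $\ip{a_{l,I},P_l}$. A standard Gaussian has $L^r$ norm at most $\sqrt r$. Jensen's inequality and Lemma~\ref{lem:tensorize} therefore give
\[
\E\|(A_l^{\otimes j})^\top P_l\|_r^2\le r\Bigl(\sum_I\tau_{l,I}^{r/2}\Bigr)^{2/r}\le r\beta^{2j}\max_I\tau_{l,I}^{1-p/r}.
\]
We always have $\tau_{l,I}\le1$, and $\tau_{m,I}\le\lambda^j$ by \eqref{eq:avoid}. So all $j$ tests pass with probability at most $\mu^j$, where
\[
\mu:=16\Lambda^2(r\beta^2)^h\lambda^{1-p/r}\le d^{-c_2}.
\]
The constant $c_2>0$ does not depend on $M$.

\emph{Comparison.} Let $X$ be the number of tests that pass. Under $\sigma_{ht}$ we have $\E X\ge t/2$. Under $\sigma_t^{\otimes h}$,
\[
\E(1+1/\mu)^X=\sum_{K\subseteq[t]}\mu^{-|K|}\Pr[\text{all tests in $K$ pass}]\le2^t .
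\]
A measurement cannot increase relative entropy \citep{Lindblad}. For probability distributions, $\mathrm D(P\|Q)\ge\E_P\varphi-\log\E_Qe^\varphi$ for every function $\varphi$. Taking $\varphi=X\log(1+1/\mu)$ and using \eqref{eq:relent}, we obtain for large $d$
\[
\frac{S(t)}t-\frac{S(ht)}{ht}\ge\frac1h\Bigl(\frac{c_2}2\log d-\log2\Bigr)\ge\frac{c_2}{4h}\log d .
\]
Summing over $t=1,h,\dots,h^{M-1}$ gives $h\log d\ge Mc_2\log d/(4h)$. This is false once $M>4h^2/c_2$.
\end{proof}

To prove Theorem~\ref{thm:relax}, choose $n$ and $D'$ by Lemma~\ref{lem:entropy}, and then $D$ by Lemma~\ref{lem:isolate}. A pseudo-expectation violating the theorem would contradict the two lemmas. \qed

\section{Initialization Result}\label{app:init}

Fix a constant $c_0\in(0,c]$ such that $\|\Psi\|+\rho^{1-p/q}=o(d^{-c_0})$. This is possible because the spectral norm of a tensor is at most that of any matricization. In addition to \eqref{eq:ell}, require $4k(3d^{-c_0})^\ell\le1/d$.

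\begin{lemma}[A trial finds a new component]\label{lem:round}
Let $J\subsetneq[k]$. Suppose the unit vectors $\hat u_j$ satisfy $\|\hat u_j-u_j\|\le d^{-c_0}$ for $j\in J$, up to sign. Then \eqref{eq:system} and \eqref{eq:spread} are feasible. Moreover, for every constant $\epsilon>0$, one trial of Algorithm~\ref{alg} has probability at least $d^{-O_\epsilon(1)}$ of producing $\hat x_1,\dots,\hat x_h$ with $\max_m\dist(\hat x_m,a_{m,i})\le\epsilon$ for some $i\notin J$.
\end{lemma}

\begin{proof}
Among the vectors $u_i$ and $\hat u_j$, those with different indices have inner product at most $3d^{-c_0}$ in absolute value. So the uniform distribution on the $k'$ remaining components is feasible.

Let $\pE$ be any feasible point. Let $\Delta$ have columns $\hat u_j^{\otimes2\ell}-u_j^{\otimes2\ell}$ for $j\in J$. Gershgorin's theorem gives $\|\Delta\|^2\le(2\ell d^{-c_0})^2+1/d$. Hence $\pE\sum_{j\in J}z_j^{4\ell}\le2/d+2\|\Delta\|^2=o(1)$.

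Write $v_i=u_i^{\otimes\ell}$, $\pi_i=\pE\ip{v_i,v}^2$ and $\chi_i=\pE\ip{v_i,v}^4$. Then $\chi_i\le\pi_i$ and $\sum_i\pi_i\le1+1/d$. By Theorem~\ref{thm:relax}, $\sum_{i\notin J}\chi_i\ge1-o(1)$. Fix a small constant $\delta>0$. The sum of $\chi_i-(1-\delta)\pi_i-\delta/(2k')$ over $i\notin J$ is at least $\delta/2-o(1)$. So one term is nonnegative, and for that index
\begin{equation}\label{eq:good}
\chi_i\ge(1-\delta)\pi_i,\qquad\pi_i\ge1/(2k').
\end{equation}

Let $\Phi(Z):=\pE[(v^\top Zv)vv^\top]$ and $Y:=\pE(v\otimes v)(v\otimes v)^\top$. For any orthonormal basis $\{Z_\alpha\}$ of the space of all matrices, \eqref{eq:spread} gives
\[
\sum_\alpha\Phi(Z_\alpha)\Phi(Z_\alpha)^\top=\tr_1(Y^2)\preceq\|Y\|\,\pE vv^\top\preceq(2/k')^2I ,
\]
where $\tr_1$ is the partial trace over the first copy of $v$. Decompose $\Gamma=\xi v_iv_i^\top+\Gamma'$, with $\xi$ standard Gaussian and independent of $\Gamma'$.

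For symmetric matrices $X_\alpha$ of size $n_0$ and independent standard Gaussians $\xi_\alpha$, the norm of $\sum_\alpha\xi_\alpha X_\alpha$ exceeds $s\|\sum_\alpha X_\alpha^2\|^{1/2}$ with probability at most $2n_0e^{-s^2/2}$ \citep{Tropp}. Take $n_0=d^{h\ell}$ and $s=\sqrt{2\log(4n_0)}$. Then $\|\Phi(\Gamma')\|\le2s/k'$ with probability at least $1/2$. Independently, $\xi\ge8s/\delta$ with probability $d^{-O_\delta(1)}$.

Suppose both events occur. The matrix $\Phi_i:=\Phi(v_iv_i^\top)$ is positive semidefinite, has trace $\pi_i$, and satisfies $v_i^\top\Phi_iv_i=\chi_i$. Comparing the top eigenvector $\hat v$ of $\Phi(\Gamma)$ with $v_i$ and using \eqref{eq:good},
\[
\pi_i\bigl(|\ip{\hat v,v_i}|+\sqrt\delta\bigr)^2\ge\hat v^\top\Phi_i\hat v\ge\chi_i-\frac{4s}{k'\xi}\ge(1-2\delta)\pi_i .
\]
So $\hat v$ is within $O(\delta^{1/4})$ of $\pm v_i$. Each matricization of $v_i$ has rank one and norm one. Hence $\dist(\hat x_m,a_{m,i})=O(\delta^{1/4})$ for all $m\in[h]$.
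\end{proof}

\begin{lemma}[Accepted trials are good]\label{lem:test}
For every constant $\epsilon_0>0$ there is a constant $\epsilon_1>0$ with the following property. If $x_1,\dots,x_h$ are unit vectors and $u=x_1\otimes\cdots\otimes x_h$ is within $\epsilon_1$ of $\mathcal E$, then $\max_m\dist(x_m,a_{m,i})\le\epsilon_0$ for some $i$.
\end{lemma}

\begin{proof}
For $\|L\|\le1$ we have $\|Lu\|\le\sqrt2\|LG\|+\epsilon_1$. For small $\epsilon_1$, the first line of \eqref{eq:three} gives $\|(I-R)u\|\le1/2$, and so $\|Fu\|\ge1/5$. By \ref{f:sound} and \ref{c:hyper}, each $\|A_m^\top x_m\|_r$ is at least a positive constant. Since $r>p$, there are indices $i_m$ with $|\ip{a_{m,i_m},x_m}|\ge\lambda_0$, for a constant $\lambda_0>0$ independent of $\epsilon_1$.

If $\epsilon_1\le\lambda_0^h/2$, the second line of \eqref{eq:three} forces all $i_m$ to equal one index $i$. The third line then gives $\lambda_0^{h-1}\dist(x_l,a_{l,i})\le4\sqrt2\eta+\epsilon_1$ for every $l$.
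\end{proof}

\section{Proof of Convergence Results in Theorems~\ref{thm:even} and~\ref{thm:third}}\label{app:local}

\begin{lemma}[Local convergence]\label{lem:local}
There is a constant $\epsilon_*>0$ such that, if all $q$ estimates start within distance $\epsilon_*$ of component $i$, then after $O(\log d)$ rounds of \eqref{eq:update} they are within distance $O(\|\Psi\|+\theta_q)$, and \eqref{eq:final} holds for $i$.
\end{lemma}

\begin{proof}
Suppose the current distances are at most $\epsilon\le\epsilon_*$. Split each of the $q-1$ inputs of an update into a multiple of the true component and an orthogonal part of norm at most $\epsilon$. Expand one input at a time. By \eqref{eq:holder}, the contribution of $T_{\setminus i}$ has norm at most $q\beta^q\theta_q+\beta^{q+1}\epsilon^{q-1}$. The contribution of $\Psi$ has norm at most $\|\Psi\|$. The $i$-th term contributes a multiple of the true component, of norm at least $1/2$. So the new distance is at most
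\[
2\bigl(q\beta^q\theta_q+\|\Psi\|\bigr)+2\beta^{q+1}\epsilon^2 .
\]
The last term is at most $\epsilon/2$ if $\epsilon_*\le1/(4\beta^{q+1})$. Iterating gives the distance bound. Evaluating $\hat T$ on the final estimates and applying \eqref{eq:holder} once more gives \eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:even} and~\ref{thm:third}]
We first check the completion step. Suppose $\max_{m\in[h]}\dist(\hat x_m,a_{m,i})\le\epsilon_0$. There is nothing to prove in the symmetric case.

In the third order case, \eqref{eq:holder} shows that $\hat T(\hat x_1,I,I)$ is within $O(\epsilon_0)+o(1)$ of $\pm w_ib_ic_i^\top$ in spectral norm. In the asymmetric case, H\"older's inequality and \eqref{eq:theta} show that $U^\top(\hat x_1\otimes\cdots\otimes\hat x_h)$ is within $O(\epsilon_0)+o(1)$ of $\pm e_i$. Since $\|V\|\le\beta$, the tensor $\hat T(\hat x_1,\dots,\hat x_h,I,\dots,I)$ is within $O(\epsilon_0)+o(1)$ of $\pm w_iVe_i$ in Frobenius norm. In both cases Wedin's theorem puts the completed estimates within $O(\epsilon_0)+o(1)$ of component $i$.

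Choose $\epsilon_0$ so that this distance is below $\epsilon_*$, and choose $\epsilon_1$ by Lemma~\ref{lem:test}. By Lemma~\ref{lem:local}, every trial accepted in line~\ref{line:test} then ends with \eqref{eq:final} for some $i$. In particular, $\hat u$ is within $d^{-c_0}$ of $\pm u_i$. By incoherence, the comparison with earlier estimates tells correctly whether $i$ is new.

We now argue by induction on the number of components found. The hypothesis of Lemma~\ref{lem:round} holds at each stage. Apply it with $\epsilon=\min(\epsilon_0,\epsilon_1/(2h))$. Since $\pm u_i\in\mathcal E$, a successful trial is accepted and yields a new component. With $L=d^{O(1)}$ trials, the probability that any of the $k$ stages fails is at most $2^{-d}$. All matrices and semidefinite programs have size $d^{O(1)}$, because $h$, $\ell$ and $D$ are constants.
\end{proof}

\end{document}
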